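# Sharp Computational-Statistical Tradeoffs in Detecting Ferromagnetic Ising Structures at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the sample size needed to detect a hidden structure in a zero-field ferromagnetic Ising model under the oracle computational model. The result holds for every weighted graph on $d$ vertices, every temperature and every budget of at least $2d^2$ queries. The answer is a formula in the pair correlations of the model, expressed through a sequence that we call the correlation profile. Earlier lower bounds were restricted to high temperature, structures on at most about $\sqrt d$ vertices and polynomial budgets. For polynomial budgets, one of three quadratic statistics is always optimal. We obtain the full tradeoff for cliques, nearest neighbor graphs, matchings and stars. We also strengthen the vertex overlap ratio bound of Jin, Wang and Lu for families without symmetry.

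## 1. Introduction

A graphical model records the dependence among $d$ variables in the edges of a graph. A basic inference task is to decide whether this graph is empty or contains a given structure at an unknown location. Searching all locations is expensive, so the required sample size depends on the available computation.

Jin et al. (2020) studied this dependence for the ferromagnetic Ising model with a common edge weight $\theta$. Their main theorem concerns a family of structures on $s$ vertices whose vertex overlap ratio $\zeta$ stays above one. It states that polynomially many queries to an oracle with sample size $n$ and confidence parameter $\xi$ cannot detect the structure when

$$
\theta\le \frac{\kappa\log\zeta}{\log d+\log\zeta}\sqrt{\frac{\log(1/\xi)}{n}}\ \wedge\ \frac1{4s}, \tag{1}
$$

where $\kappa$ is a small constant. This leaves four gaps. The condition $\theta\le1/(4s)$ forces very high temperature. For the copies of a fixed graph, $\zeta>1$ forces $s<\sqrt d$. The bound is a factor $\sqrt{\log d}$ below the accompanying upper bound. Finally, superpolynomial budgets are not covered. This paper closes all four gaps.

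**Related work:** The oracle model descends from the statistical query model of Kearns (1998), through Feldman et al. (2013) and Wang et al. (2015). We use their device of an oracle that gives the null answer whenever it is allowed to. Lu et al. (2018) applied the model to Gaussian graphical models.

For Ising models, Neykov & Liu (2019) studied the information limits of property testing. Cao et al. (2018) showed that arboricity governs the minimax detection rate when the interaction matrix has Frobenius norm at most $1/2$ and $s=o(\sqrt d)$. In that setting they also gave an oracle lower bound and a hardness result conditional on a sparse PCA conjecture. He et al. (2023) studied minimax testing of a hidden Curie–Weiss clique across temperatures.

Arbitrary planted structures have been studied when edges are observed independently. Yu et al. (2024) identified the best constant-degree tests. Elimelech & Huleihel (2025) analyzed count, degree and scan tests, of which our three statistics are analogues. Choi et al. (2026) found low-degree thresholds, at polynomial order, for several families in Gaussian noise. Trading time for samples by searching small subsets is familiar from sparse PCA (Ding et al., 2019). Our moment expansion is in the tradition of Schudy & Sviridenko (2011), and it reaches low temperature through the Gaussian inequality of Newman (1975).

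**Contributions:** (1) We prove a computational lower bound for every ferromagnet and every budget (Theorem 3.1). A second bound, for arbitrary families, contains (1) as a special case (Theorem 3.2). (2) We construct tests that match Theorem 3.1 up to an absolute constant at any fixed confidence level (Theorem 3.3). (3) We evaluate the boundary for specific structures. We also show that it constrains low-degree polynomials of the raw sample, up to a factor $\log d$ (Theorem 3.4).

**Notation:** Throughout, $d\ge3$ and $[d]=\{1,\dots,d\}$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $X_A=\prod_{u\in A}X_u$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The subscript $0$ refers to the uniform law on $\{\pm1\}^d$, and $\mathrm{sd}_0$ is the standard deviation under that law.

## 2. Background

### 2.1. Zero-field ferromagnetic Ising model

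A *ferromagnet* is a symmetric array $\boldsymbol\theta=(\theta_{uv})_{u\ne v}$ of nonnegative weights. It defines the law

$$
\mathbb P_{\boldsymbol\theta}(X=x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^d .
$$

It is *simple* if its nonzero weights share one value $\theta$. Put $R_{uv}=\mathbb E_{\boldsymbol\theta}X_uX_v$ for $u\neq v$, $R_{uu}=0$, and $r_u=\sum_vR_{uv}$. Odd moments vanish by symmetry. We use three classical inequalities, each valid for every ferromagnet.

- **(G)** (Griffiths, 1967; Kelly & Sherman, 1968.) We have $\mathbb EX_A\ge0$ and $\mathbb EX_AX_B\ge\mathbb EX_A\,\mathbb EX_B$. Hence $\mathbb EX_A$ is nondecreasing in each weight.
- **(N)** (Newman, 1975.) For any indices $i_1,\dots,i_{2m}$,
$$\mathbb E X_{i_1}\cdots X_{i_{2m}}\le\sum_{\text{pairings of }[2m]}\ \prod_{\{a,b\}}\mathbb EX_{i_a}X_{i_b}.$$
- **(F)** (Fisher, 1967.) For $u\neq v$, $R_{uv}$ is at most the sum of $\prod_e\tanh\theta_e$ over the self-avoiding paths from $u$ to $v$.

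### 2.2. Oracle computational model

We use the model of Jin et al. (2020) with finite query spaces, the case in which they specify the capacity term.

**Definition 2.1 (Oracle Computational Model).** *An algorithm has a finite space $\mathcal Q$ of queries $q:\{\pm1\}^d\to[-M,M]$. It asks at most $T$ of them, adaptively, and outputs $\psi\in\{0,1\}$. Fix $\xi\in(0,1/4)$ and let $H=\log(|\mathcal Q|/\xi)$. An oracle with sample size $n$ returns answers $Z_q$ such that, with probability at least $1-2\xi$, all $q\in\mathcal Q$ satisfy*

$$
|Z_q-\mathbb Eq|\le\tau_q:=\max\Big\{\frac{2MH}{3n},\ \sqrt{\frac{2H\operatorname{Var}(q)}{n}}\Big\}.
$$

*The mean and variance are taken under the true law.*

### 2.3. Combinatorial Structure Inference

We test the empty graph against a set $\mathcal C_1$ of ferromagnets. The *risk* of an algorithm under a given oracle is

$$
\mathbb P_0(\psi=1)+\sup_{\boldsymbol\vartheta\in\mathcal C_1}\mathbb P_{\boldsymbol\vartheta}(\psi=0).
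$$

A constant answer has risk one. For a permutation $\pi$ of $[d]$, write $\theta^\pi_{uv}=\theta_{\pi(u)\pi(v)}$, and relabel matrices in the same way. A structure $\boldsymbol\theta\neq0$ gives two alternatives:

$$
\mathcal C(\boldsymbol\theta)=\{\boldsymbol\theta^\pi:\pi\},\qquad
\mathcal C^+(\boldsymbol\theta)=\{\boldsymbol\vartheta:\boldsymbol\vartheta\ge\boldsymbol\theta^\pi\text{ entrywise for some }\pi\}.
$$

The first consists of the exact copies of the structure, and the second of all ferromagnets containing a copy. Our lower bound is for the smaller set and our upper bound is for the larger one.

## 3. Main Results

### 3.1. Computational Lower Bounds

**Definition 3.1 (Correlation Profile).** *The correlation profile of $\boldsymbol\theta\ne0$ is the sequence*

$$
\gamma_0=\frac1d\sum_ur_u,\qquad \gamma_1=\frac1{\sqrt d}\max_ur_u,\qquad
\gamma_k=\max_{|U|\le k}\Big(\sum_{u,v\in U}R_{uv}^2\Big)^{1/2}\quad(k\ge2).
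$$

*For an integer $K\ge2$, set*

$$
N_K=\min_{0\le k\le K}\frac{1+k\log d}{\gamma_k^2\wedge1}. \tag{2}
$$

Informally, $\gamma_k$ is the signal in a normalized quadratic statistic that uses the locations of $k$ vertices. Guessing those locations takes $d^k$ queries, which accounts for the numerator. Our main theorem says that no other strategy does better.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\boldsymbol\theta\ne0$ be any ferromagnet, let $K\ge2$, and suppose that*

$$
n\le cN_K .
$$

*Then for every algorithm with $T\le d^{2K}$ queries, there is an oracle under which its risk against $\mathcal C(\boldsymbol\theta)$ is at least $1-(\xi\vee d^{-1})$. If the algorithm is deterministic, the risk is at least $1$.*

*Proof of Theorem 3.1.* See Appendix A. □

The bound (1) also applies to families that are not closed under relabelling, and we improve it in that generality. Let $V(\boldsymbol\vartheta)$ be the set of non-isolated vertices. For $\boldsymbol\vartheta$ in a finite family $\mathcal C_1$, let $n_j(\boldsymbol\vartheta)$ count the members $\boldsymbol\vartheta'$ with $|V(\boldsymbol\vartheta)\cap V(\boldsymbol\vartheta')|=j$. The vertex overlap ratio of Jin et al. (2020) is the largest $\zeta$ such that $n_j(\boldsymbol\vartheta)\ge\zeta n_{j+1}(\boldsymbol\vartheta)$ for all $\boldsymbol\vartheta$ and $j\geq 0$.

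**Theorem 3.2.** *Let $\mathcal C_1$ have vertex overlap ratio $\zeta>1$. Suppose that its members have at most $s$ non-isolated vertices and pair correlations at most $\rho$, and that $\zeta\ge4$ or $s\rho\le1/2$. There is an absolute constant $c>0$ such that, if*

$$
\rho\le c\,\frac{\log\zeta}{\log(8T)}\sqrt{\frac{\log(T/\xi)}{n}}, \tag{3}
$$

*then every deterministic algorithm with $T$ queries has risk at least $1$ under some oracle.*

*Proof of Theorem 3.2.* See Appendix B. □

For a simple model with $\theta\le1/(4s)$, (F) lets us take $\rho=4\theta/3$, so that $s\rho\le1/3$. Setting $T=d^\eta$ in (3) then recovers (1), with $\log(1/\xi)$ increased to $\log(d^\eta/\xi)$. When $\zeta\ge4$, no separate temperature condition is needed.

### 3.2. Computational Upper Bounds

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\boldsymbol\theta\ne0$ be any ferromagnet, let $K\ge2$, and suppose that $n\ge CN_K\log(1/\xi)$. Then a deterministic nonadaptive algorithm with at most $2d^K$ queries has risk at most $4\xi$ against $\mathcal C^+(\boldsymbol\theta)$ under every oracle.*

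*Proof of Theorem 3.3.* See Appendix C. □

For the corollaries, fix $\xi\le1/8$ and allow constants to depend on it. Let $n^*(T)$ be the least $n$ at which some algorithm with $T$ queries has risk at most $1/2$ under every oracle. The alternative may be either $\mathcal C(\boldsymbol\theta)$ or $\mathcal C^+(\boldsymbol\theta)$.

**Corollary 3.1 (Full Tradeoff).** *Uniformly over all $d$, all ferromagnets $\boldsymbol\theta\neq0$ and all $T\ge2d^2$,*

$$
n^*(T)\asymp N_K,\qquad K=\Big\lfloor\frac{\log(T/2)}{\log d}\Big\rfloor .
$$

*In particular, $n^*(d^\eta)\asymp N_2$ for each fixed $\eta\ge3$, with constants depending on $\eta$.*

*Proof of Corollary 3.1.* We have $2d^K\le T\le d^{2K}$, so Theorems 3.1 and 3.3 both apply. Since $\gamma_k^2\le\binom k2\gamma_2^2$ for $k\ge2$, we also have $N_2/(2K)\le N_K\le N_2$. □

The test attaining $N_2$ runs in polynomial time. It is built from one of three statistics: $\sum_{u\ne v}x_ux_v$, the sums $x_u\sum_{v\ne u}x_v$, or the products $x_ux_v$. At the other extreme, $N_K=N_d$ for all $K\ge d$. Within the oracle model, restricting to a polynomial budget therefore multiplies the sample size by a factor of order $N_2/N_d$.

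### 3.3. Boundaries for Specific Structures

**Corollary 3.2 (Simple Models).** *Consider a simple model on a graph with edge set $E$ and maximum degree $\Delta$. Let $e_k$ be the largest number of edges spanned by at most $k$ vertices. If $\theta\Delta\le1-\varepsilon$, then, with constants depending only on $\varepsilon>0$,*

$$
N_K\asymp\min\Big\{\frac{d^2}{\theta^2|E|^2},\ \frac{d\log d}{\theta^2\Delta^2},\ \min_{2\le k\le K}\frac{k\log d}{(\theta^2e_k)\wedge1}\Big\}.
$$

*For structures on $s\le d$ vertices this gives:*

| Structure | Order of $\theta^2N_K$ |
|---|---|
| Clique, or $s/4$-nearest neighbor graph | $\dfrac{d^2}{s^4}\wedge\dfrac{\log d}{K\wedge s}$ |
| Perfect matching | $\dfrac{d^2}{s^2}\wedge\log d$ |
| Star | $\Big(\dfrac d{s^2}\wedge1\Big)\log d$ |

Here the nearest neighbor graph joins the vertices of an $s$-cycle that lie within distance $s/4$, and $4$ divides $s$.

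*Proof of Corollary 3.2.* Let $A$ be the adjacency matrix and $P=\varepsilon\sum_{j\ge0}(\theta A)^j$. The matrix $P$ is symmetric and nonnegative, with row sums at most one. By (G) and (F), entrywise,

$$
\tfrac12\theta A\le(\tanh\theta)A\le R\le\theta AP/\varepsilon .
$$

Hence $r_u\asymp\theta\deg(u)$, which determines $\gamma_0$ and $\gamma_1$. Also $\gamma_k^2\ge\theta^2e_k/2$ for $k\ge2$.

For the reverse bound, take $|U|\le k$ and put $\omega_z=\sum_{v\in U}P_{zv}$. Then $\omega\in[0,1]^d$ and $\sum_z\omega_z\le k$. The entries of $AP$ are at most one, so

$$
\sum_{u,v\in U}(AP)_{uv}^2\le\sum_{u\in U}\sum_zA_{uz}\omega_z\le2e_{2k}\le12e_k .
$$

The second step holds because a linear function of such $\omega$ is maximized at the indicator of at most $k$ vertices. The third follows by averaging over subsets of size $k$. Thus $\gamma_k^2\asymp\theta^2e_k$.

In the first row of the table, $\Delta\asymp s$ and $e_k\asymp(k\wedge s)^2$. In the other two, $e_2=1$ and $e_k\le k$. □

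For every graph on $s\le d^\alpha$ vertices with fixed $\alpha<1/2$, the polynomial-budget boundary in this temperature range is thus $\theta\asymp\sqrt{\log d/n}$. This matches the pairwise test of Jin et al. (2020), including its logarithm.

For cliques and nearest neighbor graphs, they also placed a second boundary between $1/(4s)$ and a large multiple of $1/s$. We can locate it exactly.

**Corollary 3.3 (Regular Structures).** *Fix $\alpha<1/2$ and $\beta>0$. Let the structure be $\Delta$-regular on $s\le d^\alpha$ vertices, with $\theta=\beta/\Delta$. Then $N_2\asymp\Delta^2\log d$ if $\beta<1$, and $N_2=O(\log d)$ if $\beta>1$. Consequently, when $n/\log d\to\infty$ and $n=o(\Delta^2\log d)$, detection with a polynomial budget is possible for $\beta>1$ and impossible for $\beta<1$.*

*Proof of Corollary 3.3.* The case $\beta<1$ follows from Corollary 3.2. For $\beta>1$, let $\varphi(\theta)=\log\mathbb E_0\exp(\theta\sum_{uv\in E}X_uX_v)$. This function is convex and vanishes at zero. The Gibbs variational principle, applied to independent spins of mean $a$ on the structure, gives

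$$
\frac{\beta s}2\max_{u,v}R_{uv}\ge\theta\varphi'(\theta)\ge\varphi(\theta)\ge s\Big(\frac{\beta a^2}2-\frac{a^2}2-O(a^4)\Big).
$$

Taking $a$ small bounds $\gamma_2$ below by a positive function of $\beta$. □

### 3.4. Lower Bound for Low-Degree Polynomials

Statistical queries and low-degree tests are related in general (Brennan et al., 2021). Here a direct argument shows that $N_K$ also limits polynomials of the whole sample.

**Theorem 3.4.** *Let $\mathbb E_1$ refer to $n$ independent draws from $\mathbb P_{\boldsymbol\theta^\pi}$, with a single uniform $\pi$, and let $\mathbb E_0$ refer to $n$ uniform draws. Suppose that $y:=18e^6(n+K)\log d/N_K\le1/2$. Then every polynomial $F$ of degree at most $K$ in the $nd$ observed spins satisfies*

$$
|\mathbb E_1F-\mathbb E_0F|\le\sqrt{2y}\ \mathrm{sd}_0(F).
$$

*Proof of Theorem 3.4.* See Appendix D. □

## 4. Conclusion

Under the oracle computational model, pair correlations determine the sample complexity of detecting any zero-field ferromagnet. Formula (2) gives it up to constants at every temperature and every budget of at least $2d^2$ queries.

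The lower bounds are unconditional, but they concern oracle algorithms and low-degree polynomials, not all polynomial-time algorithms. We have not optimized the constants. The proofs rely on (G) and (N), so external fields and interactions of mixed sign are not covered.

## A. Proof of Theorem 3.1

Throughout, $\pi$ is a uniform permutation and $N=N_K$. The main step is a tail bound for the mean of an arbitrary function.

**Proposition A.1.** *Let $C_0=4000e^4$ and $1\le h\le3K\log d$. Suppose that $\epsilon:=C_0\sqrt{h/N}\le1$. Then every $f:\{\pm1\}^d\to\mathbb R$ satisfies*

$$
\mathbb P_\pi\big(|\mathbb E_{\boldsymbol\theta^\pi}f-\mathbb E_0f|>\epsilon\,\mathrm{sd}_0(f)\big)\le e^{-h}.
$$

Inequality (N) reduces this to moments of polynomials in the entries of $R^\pi$. Section A.1 bounds the moment expansion when each repeated vertex carries a penalty. Section A.2 shows that a penalty of $d^{-1/8}$ is always available, which is what makes the logarithm in (2) sharp. Sections A.3 and A.4 deduce the proposition and the theorem.

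### A.1. Summing over patterns

For a word $\mathbf i\in[d]^{2w}$, let

$$
\mu(\mathbf i)=\mathbb E_\pi\prod_{a=1}^wR^\pi_{i_{2a-1}i_{2a}} .
$$

The *pattern* $\sigma$ of $\mathbf i$ is obtained by renaming its letters $1,2,\dots$ in order of first appearance. Let $b$ be the number of distinct letters, and $b_2$ the number of letters that occur at least twice. Put

$$
t(\sigma)=d^{-b}\sum_{\phi:[b]\to[d]\text{ injective}}\ \prod_{a=1}^wR_{\phi(\sigma_{2a-1})\phi(\sigma_{2a})}.
$$

Since $d(d-1)\cdots(d-b+1)\ge(d!)^{b/d}\ge(d/e)^b$, we have

$$
\mu(\mathbf i)\le e^{2w}t(\sigma). \tag{4}
$$

For $B\ge1$ and $\kappa>0$, define

$$
\Phi(B,\kappa)=\max_{\omega\in[0,1]^d,\ \sum_u\omega_u\le\kappa}\Big\{B^2\gamma_0^2+\frac{2B}d\sum_u\omega_ur_u^2+\sum_{u,v}\omega_u\omega_vR_{uv}^2\Big\}. \tag{5}
$$

For every such $\omega$ and every integer $j\ge2$,

$$
\sum_{u,v}\omega_u\omega_vR_{uv}^2\le(1+2\kappa^2/j^2)\,\gamma_j^2 . \tag{6}
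$$

Indeed, averaging over subsets of size $j$ shows that every set $U$ satisfies

$$
\sum_{u,v\in U}R_{uv}^2\le\Big(1+\frac{|U|(|U|-1)}{j(j-1)}\Big)\gamma_j^2 .
$$

Now place each $u$ in $U$ independently with probability $\omega_u$, and use $\mathbb E|U|(|U|-1)\le\kappa^2$.

**Lemma A.2.** *For $B\ge1$ and $L>0$, summing over all patterns of length $2w$,*

$$
\sum_\sigma(Bd)^be^{-Lb_2}\,t(\sigma)^2\le\Phi(B,2w/L)^w .
$$

*Proof.* Let $n_x$ be the multiplicity of the letter $x$, and put

$$
W(\sigma)=\prod_x\prod_{j=1}^{n_x-1}\big(1\wedge (j/L)\big).
$$

Each inner product is at least $\lfloor L\rfloor!/L^{\lfloor L\rfloor}\ge e^{-L}$, and equals one if $n_x=1$. Hence $W(\sigma)\ge e^{-Lb_2}$.

Let $S_a=\sum_\sigma(Bd)^bW(\sigma)t(\sigma)^2$, summed over patterns of length $2a$, with $S_0=1$. It suffices to show $S_{a+1}\le\Phi(B,2w/L)S_a$ for $a<w$.

Expanding the square writes $S_a$ as a sum over triples $(\sigma,\phi,\phi')$, with a factor $B/d$ for each distinct letter. Fix a triple and put $p_x=1\wedge(n_x/L)$. Consider all its extensions by two letters. These two letters must differ, because $R_{uu}=0$. Relative to the term of the fixed triple, the extensions contribute at most the following factors.

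- Two new letters: $(B/d)^2(\sum_ur_u)^2=B^2\gamma_0^2$.
- One new and one old letter, in either order: $(2B/d)\sum_xp_xr_{\phi(x)}r_{\phi'(x)}$.
- Two old letters: $\sum_{x,y}p_xp_yR_{\phi(x)\phi(y)}R_{\phi'(x)\phi'(y)}$.

Define $\omega$ by $\omega_{\phi(x)}=p_x$, and zero elsewhere. Define $\omega'$ from $\phi'$ in the same way. Both vectors lie in $[0,1]^d$ and have sum at most $2w/L$. By $zz'\le(z^2+z'^2)/2$, the three factors add up to at most the average of the expression in (5) at $\omega$ and at $\omega'$. □

### A.2. A moment inequality

**Lemma A.3.** *Let $\alpha\ge0$ be a function on $[d]^{2m}$, supported on words with distinct letters, with $\sum\alpha^2\le1$. Put*

$$
Y=\sum_{\mathbf i}\alpha(\mathbf i)\prod_{a=1}^mR^\pi_{i_{2a-1}i_{2a}} .
$$

*Let $p\ge1$ be an integer, $w=mp$ and $\kappa=16w/\log d$. Set $B=2$ if $2w\le d^{3/4}$, and $B=d^{1/8}$ otherwise. Then*

$$
\mathbb E_\pi Y^p\le(2e^2)^w\,\Phi(B,\kappa)^{w/2}.
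$$

*Proof.* By scaling, we may assume that $\nu=\alpha^2$ is a probability distribution. Let $\mathcal W$ be the set of words formed by concatenating $p$ blocks from its support. Then

$$
\mathbb E_\pi Y^p=\sum_{\mathbf i\in\mathcal W}\alpha^{\otimes p}(\mathbf i)\mu(\mathbf i).
$$

Put $\lambda=d^{1/8}$ and $L=\log\lambda$, so that $\kappa=2w/L$.

*Case $2w>d^{3/4}$.* At most $d^b$ words have a given pattern, and $b_2\le b$. Cauchy–Schwarz and (4) give

$$
(\mathbb E_\pi Y^p)^2\le\sum_{\mathbf i}\mu(\mathbf i)^2\le e^{4w}\sum_\sigma(\lambda d)^b\lambda^{-b_2}t(\sigma)^2 .
$$

Lemma A.2 finishes this case.

*Case $2w\le d^{3/4}$.* Call a position in a word of $\mathcal W$ *heavy* if the $\nu$-probability of its letter, given the preceding letters of the same block, exceeds $d^{-7/8}$. Otherwise call it *light*. Let $g_1$ count the light positions whose letter occurs earlier in the word. Let $g_2$ count the heavy positions whose letter does not occur later.

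The last occurrence of a repeated letter is counted by $g_1$ if it is light, and by $g_2$ if it is heavy. So $g_1+g_2\ge b_2$, and Cauchy–Schwarz gives

$$
(\mathbb E_\pi Y^p)^2\le\Big(\sum_{\mathcal W}\nu^{\otimes p}\lambda^{g_1}\Big)\Big(\sum_{\mathcal W}\mu^2\lambda^{g_2-b_2}\Big). \tag{7}
$$

For the first factor, reveal a word with law $\nu^{\otimes p}$ from left to right. Given the past, the next position is light and repeats an earlier letter with probability at most $2w\,d^{-7/8}\le1/\lambda$. Each position thus multiplies the expectation by at most $2$, and the first factor is at most $2^{2w}$.

For the second factor, fix a pattern $\sigma$. Generate the words of $\mathcal W$ with this pattern *from the last block to the first*, reading each block from left to right. Letters within a block are distinct, so a free choice occurs exactly at the last occurrence of each letter. All other positions are forced by $\sigma$.

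At a free choice, the preceding letters of the block are known, so at most $d^{7/8}$ letters would make the position heavy. The total weight of that choice is at most $d+\lambda d^{7/8}=2d$. Hence the sum of $\lambda^{g_2}$ over these words is at most $(2d)^b$. By (4) and Lemma A.2, the second factor in (7) is at most

$$
e^{4w}\sum_\sigma(2d)^b\lambda^{-b_2}t(\sigma)^2\le e^{4w}\Phi(2,\kappa)^w .\qquad\square
$$

### A.3. Proof of Proposition A.1

**Step 1: consequences of (2).** If $k\le K$ and $1+k\log d<N$, then

$$
\gamma_k^2\le(1+k\log d)/N. \tag{8}
$$

Since $N\ge C_0^2h>1$, this applies to $k=0$ and gives $\gamma_0\le1$. Next,

$$
r_u\le\mathbb E_{\boldsymbol\theta}\Big[X_u\sum_vX_v\Big]\le\sqrt{d(1+\gamma_0)},
$$

so $\gamma_1^2\le2$ and hence $\gamma_1^2\le2(\gamma_1^2\wedge1)$. Also $R_{uv}^2\le\gamma_2^2\wedge1$. Therefore

$$
\gamma_0^2\le\frac1N,\qquad\gamma_1^2\le\frac{4\log d}N,\qquad\max_{u,v}R_{uv}^2\le\frac{3\log d}N. \tag{9}
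$$

**Step 2: bounding $\Phi$.** Let $w\le2h$, with $B$ and $\kappa$ as in Lemma A.3. Then $\kappa\le32h/\log d\le96K$. We claim that

$$
\Phi(B,\kappa)\le10^6h/N. \tag{10}
$$

If $2w\le d^{3/4}$, the first two terms of (5) total at most $4\gamma_0^2+4\kappa\gamma_1^2\le516h/N$.

If $2w>d^{3/4}$, use $d^{-1}\sum_ur_u^2\le\sqrt d\,\gamma_0\gamma_1$ and $\log d\le4d^{1/4}$. The first two terms then total at most

$$
\frac{d^{1/4}+4d^{5/8}\sqrt{\log d}}N\le\frac{9d^{3/4}}N\le\frac{36h}N .
$$

If $\kappa\le2$, the third term is at most $\kappa^2\max R_{uv}^2\le192h/N$.

If $\kappa>2$, take $j=\lfloor\kappa\rfloor\wedge K$. Then $j\ge2$, $\kappa\le96j$ and $1+j\log d\le33h<N$. By (6) and (8), the third term is at most $33(1+2\cdot96^2)h/N$. This proves (10).

**Step 3: Fourier expansion.** We may assume $\mathrm{sd}_0(f)=1$. Write $f=\sum_A\hat f(A)X_A$, so that $\sum_{A\ne\varnothing}\hat f(A)^2=1$. For each ordering $\mathbf i$ of a set $A$ of size $2m$, put $\alpha_m(\mathbf i)=|\hat f(A)|/(2^mm!)$. Then

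$$
\sum\alpha_m^2\le\frac{(2m)!}{(2^mm!)^2}\le1 .
$$

Let $Y_m$ be the corresponding variable of Lemma A.3. Each pairing of $A$ arises from $2^mm!$ orderings, so (G) and (N) give

$$
|\mathbb E_{\boldsymbol\theta^\pi}f-\mathbb E_0f|\le\sum_{m\ge1}Y_m .
$$

Put $x=2000e^2\sqrt{h/N}$ and $p=\lceil h/m\rceil$. We claim that $\mathbb E_\pi Y_m^p\le x^{mp}$. If $m\le h$, then $mp\le2h$, and the claim follows from Lemma A.3 and (10). If $m>h$, then $p=1$. A pattern with $2m$ distinct letters has $t(\sigma)\le(\gamma_0/d)^m$, and $\sum\alpha_m\le d^m$. So (4) and (9) give $\mathbb E_\pi Y_m\le(e^2\gamma_0)^m\le x^m$.

Since $mp\ge h\vee m$, Markov's inequality yields

$$
\mathbb P_\pi\big(Y_m>(e^2x)^m\big)\le e^{-2mp}\le e^{-h-m}.
$$

These probabilities sum to less than $e^{-h}$. When none of the events occurs, $\sum_mY_m\le2e^2x=\epsilon$, because $e^2x\le1/2$. □

### A.4. Construction of the oracle

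The tolerance involves the variance under the alternative. The next lemma compares it with the null variance.

**Lemma A.4.** *Let $|q|\le M$, $\bar q=(q-\mathbb E_0q)^2$ and $\epsilon^2\le H/(12n)$. Suppose that*

$$
|\mathbb E_{\boldsymbol\vartheta}f-\mathbb E_0f|\le\epsilon\,\mathrm{sd}_0(f)\quad\text{for }f=q\text{ and }f=\bar q. \tag{11}
$$

*Then $|\mathbb E_{\boldsymbol\vartheta}q-\mathbb E_0q|\le\tau_q$, where $\tau_q$ is computed under $\boldsymbol\vartheta$.*

*Proof.* Let $v=\mathrm{sd}_0(q)\le M$. If $v\le8M\epsilon$, then $\epsilon v\le8M\epsilon^2\le2MH/(3n)$.

Otherwise $\epsilon<v/(8M)\le1/8$. Since $\mathrm{sd}_0(\bar q)\le2Mv$,

$$
\operatorname{Var}_{\boldsymbol\vartheta}(q)=\mathbb E_{\boldsymbol\vartheta}\bar q-(\mathbb E_{\boldsymbol\vartheta}q-\mathbb E_0q)^2\ge v^2-2M\epsilon v-\epsilon^2v^2\ge v^2/2 .
$$

Thus $\tau_q\ge v\sqrt{H/n}\ge\epsilon v$. □

*Proof of Theorem 3.1.* Let the oracle return $\mathbb E_0q$ whenever this is within $\tau_q$ of the true mean, and the true mean otherwise. This oracle satisfies Definition 2.1. If $n\le H/3$, then $\tau_q\ge2M$, so it always gives the null answer and the risk is one. Assume that $n>H/3$.

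Fix the internal randomness of the algorithm. Under the null, it asks a fixed list of at most $T'=T\wedge|\mathcal Q|$ distinct queries. Put $\delta=\xi\vee d^{-1}$ and $h=\log(2T'/\delta)$. Then $1\le h\le3K\log d$ and $h\le2H$. With $c=1/(24C_0^2)$,

$$
\epsilon^2:=\frac{C_0^2h}N\le\frac H{12n}<\frac14 .
$$

By Proposition A.1, (11) holds at $\boldsymbol\vartheta=\boldsymbol\theta^\pi$ for every query on the list, except with probability $2T'e^{-h}=\delta$. When it holds, Lemma A.4 and induction on the rounds show that the transcript equals the null transcript.

For a deterministic algorithm, one such $\pi$ gives risk at least one. For a randomized algorithm, averaging over $\pi$ and the internal randomness gives risk at least $1-\delta$. □

## B. Proof of Theorem 3.2

We combine (N) with the average correlation argument of Feldman et al. (2013). Use the oracle and the list of at most $T'$ queries from Section A.4, and again assume $n>H/3$. Put

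$$
h=\log(8T'),\qquad j_0=h/\log\zeta,\qquad\epsilon=C_1\rho j_0,
$$

where $C_1\ge4$ is an absolute constant fixed below.

The function $z\mapsto(z+\log8)^2/(z+\log(1/\xi))$ increases on $z\ge0$, because $\xi<1/4$. Hence $h^2/H\le\log^2(8T)/\log(T/\xi)$. Taking $c=1/(\sqrt{12}\,C_1)$ in (3) gives $\epsilon^2\le H/(12n)<1/4$. In particular, $\rho j_0\le1/8$.

For two members of $\mathcal C_1$, let

$$
J=|V(\boldsymbol\vartheta)\cap V(\boldsymbol\vartheta')|,\qquad\chi=\sum_{A\ne\varnothing}\mathbb E_{\boldsymbol\vartheta}X_A\,\mathbb E_{\boldsymbol\vartheta'}X_A .
$$

Only even subsets of the intersection contribute. So $\chi\le2^J$, and $\chi=0$ if $J\le1$. When $J\rho\le1/2$, (N) gives

$$
\chi\le\sum_{m\ge1}\binom J{2m}\big((2m-1)!!\,\rho^m\big)^2\le\sum_{m\ge1}(J\rho)^{2m}\le2J^2\rho^2. \tag{12}
$$

In all cases, therefore, $\chi\le4J^2\rho^22^J$.

Let $\mathcal B$ contain a fraction at least $e^{-h}$ of $\mathcal C_1$, and draw $\boldsymbol\vartheta,\boldsymbol\vartheta'$ independently and uniformly from $\mathcal B$. Since $n_{i+j}\le\zeta^{-j}n_i$, we have $\mathbb P(J\ge z)\le\zeta^{j_0-z}$ for all $z\ge0$. Note also that $1/\log\zeta\le j_0$.

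If $s\rho\le1/2$, then (12) always applies, and integrating the tail gives $\mathbb E\chi\le10\rho^2j_0^2$.

If $\zeta\ge4$, use (12) when $J\le4j_0$. Each value $j>4j_0$ has probability at most $\zeta^{-3j/4}$, and $2^j\le\zeta^{j/2}$. Hence

$$
\mathbb E\chi\le32\rho^2j_0^2+4\rho^2\sum_{j\ge2}j^2\zeta^{-j/4}.
$$

The last series is $O(\zeta^{-1/2})=O(j_0^2)$, with absolute constants. In both cases we can thus fix $C_1$ so that $\mathbb E\chi\le\epsilon^2$.

By Cauchy–Schwarz in the Fourier basis, the average of $\mathbb E_{\boldsymbol\vartheta}f-\mathbb E_0f$ over any such $\mathcal B$ is at most $\epsilon\,\mathrm{sd}_0(f)$. The members at which this difference exceeds $\epsilon\,\mathrm{sd}_0(f)$ therefore form a fraction less than $e^{-h}$.

Apply this to $\pm q$ and $\pm\bar q$ for each query on the list. At most a fraction $4T'e^{-h}=1/2$ of $\mathcal C_1$ is excluded. By Lemma A.4, any remaining member produces the null transcript. □

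## C. Proof of Theorem 3.3

At low temperature, a quadratic statistic may have large variance under the alternative. The following lemma shows that large variance is itself detectable.

**Lemma C.1.** *If $f$ is a quadratic form with nonnegative coefficients, then $\mathbb Ef^4\le729(\mathbb Ef^2)^2$ under every ferromagnet.*

*Proof.* Let $G$ be a centered Gaussian vector with the same covariance as $X$. By (N) and Wick's formula, $\mathbb Ef(X)^4\le\mathbb Ef(G)^4$. Gaussian hypercontractivity for polynomials of degree at most two gives $\mathbb Ef(G)^4\le81(\mathbb Ef(G)^2)^2$ (Janson, 1997, Chapter 5).

By (G), each of the three Wick terms of $\mathbb EG_iG_jG_kG_l$ is at most $\mathbb EX_iX_jX_kX_l$. Hence $\mathbb Ef(G)^2\le3\,\mathbb Ef(X)^2$. □

**The queries.** Let $k$ attain the minimum in (2), and put $\gamma=\gamma_k\wedge1$. Define a symmetric matrix $Q$ with zero diagonal by

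$$
x^\top Qx=\begin{cases}
d^{-1}\sum_{u\ne v}x_ux_v,&k=0,\\
d^{-1/2}x_{u_*}\sum_{v\ne u_*}x_v,&k=1,\\
\gamma_k^{-1}\sum_{u,v\in U_*}R_{uv}x_ux_v,&k\ge2,
\end{cases}
$$

where $u_*$ and $U_*$ attain the maxima in Definition 3.1. Then $Q$ has nonnegative entries, $\|Q\|_F\le1$ and $\langle Q,R\rangle=\gamma_k$.

There are at most $d^k$ distinct forms $f=x^\top Q^\pi x$. Each has $\mathbb E_0f=0$ and $\mathbb E_0f^2\le2$. Put $D=10^5$ and $\Lambda=4D/\gamma$. For each form, ask the two queries

$$
q_f=\mathbb I[f^2>D/2],\qquad q_f'=(-1)\vee\big((f/\Lambda)\wedge1\big).
$$

Reject if $Z_{q_f}>2\cdot10^{-4}$ or $\Lambda Z_{q'_f}>\gamma/2$ for some $f$.

**The tolerances.** Here $M=1$ and $H\le2(1+k\log d)\log(1/\xi)$, so $H/n\le2\gamma^2/C$. For a large absolute $C$, we have $\tau_{q_f}\le10^{-4}$ under every law. Under every law with $\mathbb Ef^2\le D$, we also have

$$
\Lambda\tau_{q_f'}\le\max\Big\{\frac{2\Lambda H}{3n},\sqrt{\frac{2DH}n}\Big\}<\frac\gamma4,\qquad
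|\Lambda\mathbb Eq_f'-\mathbb Ef|\le\frac{\mathbb Ef^2}\Lambda\le\frac\gamma4. \tag{13}
$$

**The errors.** Suppose that all answers are within tolerance, which has probability at least $1-2\xi$ under each hypothesis. Under the null, Markov's inequality gives $\mathbb E_0q_f\le4\cdot10^{-5}$. Together with (13), this shows that the test accepts.

Now let $\boldsymbol\vartheta\ge\boldsymbol\theta^\pi$ and $f=x^\top Q^\pi x$. By (G), $\mathbb E_{\boldsymbol\vartheta}f\ge\gamma$. If $\mathbb E_{\boldsymbol\vartheta}f^2\le D$, then (13) gives $\Lambda Z_{q_f'}>\gamma/2$. Otherwise, Lemma C.1 and the Paley–Zygmund inequality give

$$
\mathbb E_{\boldsymbol\vartheta}q_f\ge\mathbb P_{\boldsymbol\vartheta}\big(f^2>\tfrac12\mathbb E_{\boldsymbol\vartheta}f^2\big)\ge\frac1{4\cdot729}>3\cdot10^{-4},
$$

so $Z_{q_f}>2\cdot10^{-4}$. The test rejects in both cases, and its risk is at most $4\xi$. □

## D. Proof of Theorem 3.4

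By Cauchy–Schwarz in the Fourier basis of $\{\pm1\}^{nd}$, it suffices to prove

$$
\sum_{1\le m\le K/2}\ \sum_{|A_1|+\dots+|A_n|=2m}\Big(\mathbb E_\pi\prod_{l=1}^n\mathbb E_{\boldsymbol\theta^\pi}X_{A_l}\Big)^2\le2y .
$$

Only sets of even size contribute. Fix $m$ and the sizes $|A_l|=2m_l$. By (N), the expression in parentheses is at most

$$
\prod_l(2^{m_l}m_l!)^{-1}\sum_{\mathbf i}\mu(\mathbf i),
$$

where $\mathbf i$ runs over the concatenations of orderings of $A_1,\dots,A_n$.

Apply Cauchy–Schwarz and $(2m_l)!\le(2^{m_l}m_l!)^2$, and then sum over the sets. The terms with these sizes total at most

$$
\sum_{\mathbf i\in[d]^{2m}}\mu(\mathbf i)^2\le e^{4m}\sum_\sigma d^bt(\sigma)^2\le e^{5m}\Phi(1,2m)^m .
$$

The last step is Lemma A.2 with $B=L=1$, together with $b_2\le m$.

The hypothesis implies $1+K\log d<N_K$, so (8) holds for every $k\le K$. By (6),

$$
\Phi(1,2m)\le\gamma_0^2+4m\gamma_1^2+3\gamma_{2m}^2\le18m\log d/N_K .
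$$

There are at most $\binom{n+m-1}m\le(e(n+K)/m)^m$ choices of sizes. The terms with a given $m$ therefore total at most $y^m$, and $\sum_{m\ge1}y^m\le2y$. □
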